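# ON THE LINEAR CONVERGENCE OF A FIXED-PATTERN SIMPLEX SEARCH FOR NONSMOOTH CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multidirectional search and Nelder–Mead algorithms store only a simplex, sample the objective at fixed affine combinations of its vertices, and use the samples only in comparisons. Both can stall on strictly convex functions of two variables. We show that this failure is not forced by their form. For every $n\ge2$ we construct a deterministic method of the same form, using $O(n)$ evaluations per iteration, that in exact arithmetic converges linearly in value from every nondegenerate simplex on every finite convex function with bounded level sets. No smoothness is required. The rate is $1-\Omega(1/(n^8\log^2n))$, and conditioning enters the iteration count only through an additive logarithmic term. The result extends to closed convex constraints known only through a feasibility test, provided a specified ellipsoid around the initial simplex is feasible. We also show that for $n\ge3$ every method of this form fails on some convex function if it answers all unsuccessful iterations with one fixed linear map about the best vertex. The construction is an existence result, and its constants are too large for practical use.

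**Key words.** direct search methods, convergence analysis, nonsmooth convex optimization, affine invariance, multidirectional search, Nelder–Mead simplex algorithm

**AMS subject classifications.** 90C56, 90C25, 65K05

## 1. Introduction.

We consider the problem

$$\min_{x\in\mathbb R^n}f(x),$$

where $f$ is convex, need not be differentiable, and is accessible only through comparisons of its values.

Torczon [17] proved that the multidirectional search algorithm, with its usual scaling factors, has a stationary limit point when $f$ is continuously differentiable on a compact level set. Her argument depends on a simplex that never changes shape. The same paper records the cost of this rigidity. On a strictly convex function due to Dennis and Woods [4], the algorithm stops on a crease away from the minimizer, and the nonsmooth theorem of [17] must admit every point of nondifferentiability as a possible limit. The Nelder–Mead algorithm [12] does let the simplex adapt to the function, but it can fail even on smooth strictly convex functions [11].

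This raises a question about the whole family. Can a deterministic rule that remembers only a simplex, and compares $O(n)$ values per iteration, be relied on to learn the shape of a convex function and minimize it?

We prove that it can. For convex functions with bounded level sets, our algorithm converges linearly from any nondegenerate simplex, at a rate that depends only on $n$. It is given no Lipschitz constant, no target accuracy, and no region containing the solution.

The algorithm deals with creases by searching uphill. A crease can trap a search for low values, but where a convex function is nearly maximal among nearby points of a sphere, its supporting hyperplanes are nearly tangent to the sphere. The algorithm turns the simplex until it has such a point, and then knows in which direction to flatten it.

Section 2 defines the family of methods and discusses earlier work. The algorithm appears in §3 and is analyzed in §§4, 5, and 6. Constraints are treated in §7. In §8 we show that some use of the ranking of unsuccessful points is necessary, and §9 lists what remains open.

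## 2. Direct search methods.

We write a nondegenerate ordered simplex $\langle v_0,\dots,v_n\rangle$ as a pair $(v,B)$, where $v=v_0$ and $B$ is the invertible matrix with columns $v_i-v_0$. The point $v+Bz$ has *local coordinates* $z$. A *fixed-pattern method* consists of three things, each depending only on $n$:

1. a finite set of local coordinates, called the pattern;
2. a finite list of moves $(v,B)\mapsto(v+Ba,BA)$, with $A$ invertible;
3. a rule that selects a move from the ordering, with ties, of the values of $f$ on the pattern.

The multidirectional search algorithm, the Nelder–Mead algorithm, and the simplest form of Box's factorial design algorithm [2] are of this kind. Such methods are invariant under affine changes of variable and under strictly increasing transformations of $f$. They cannot consult a counter or a tolerance, or even measure the size or flatness of their own simplex.

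For the Nelder–Mead algorithm, convergence on strictly convex functions with bounded level sets is known in one dimension [10]. In two dimensions it is known for a restricted version, when the Hessian is positive definite [9]. The safeguarded variants in [7], [14], and [19] add sufficient decrease tests together with restarts or controls on the shape, and their theory concerns smooth functions. Pattern search [18] and the regular simplex method of [3] keep the shape under control from the outset. Mesh adaptive direct search [1] treats nonsmooth functions by drawing on an asymptotically dense supply of directions. We know of no earlier fixed-pattern method that has been shown to minimize, in every dimension, all convex functions with bounded level sets.

The closest earlier work lies outside this family. Nemirovsky and Yudin [13] and Protasov [15] minimize convex functions from values alone; see also [6, Chap. 4]. Protasov needs $O(n^2\log n\log(1/\epsilon))$ evaluations, and Kerger [8] has shown that this dependence on $n$ is nearly optimal. These bounds are far better than ours, and we claim no improvement in oracle complexity. Those algorithms, however, start from a body known to contain the solution, preserve that containment, and find each cut in an inner loop with its own working storage.

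We borrow from them the idea of moving the apex of a flat pyramid to worse points until it certifies an approximate supporting hyperplane. Our contraction is a space dilation in the sense of Shor [16]. Its combination with a running direction is related to rescaled perceptron algorithms [5].

The main new difficulty is that a fixed-pattern method has no containment to preserve: the solution may be arbitrarily far outside the simplex. We therefore measure the level set with an asymmetric gauge and design a contraction that improves the fit of the simplex at every sufficiently large scale. A second device, a slight shrinking at each turn, does the work of the inner loop counter.

## 3. Algorithm.

Throughout, $n\ge2$, the norm is Euclidean, $U$ is the closed unit ball, and $e_1,\dots,e_n$ is the standard basis. We fix

$$\eta=\frac1{100n},\qquad \rho=6n,\qquad M=\frac\rho\eta=600n^2,\qquad J=2600n+2,$$

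$$\delta=\frac\pi J,\qquad \varphi=\frac\delta{\sqrt n},\qquad \sigma=\Big(1+\frac{\varphi^2}{101n}\Big)^{-1}.$$

In particular, $8\delta<\eta$ and $0.9<\sigma<1$. All points in this section are given in local coordinates.

**The pattern.** The first part of the pattern is $V=\{\pm e_1,\dots,\pm e_n\}$. These are the vertices $v_1,\dots,v_n$ and their reflections through $v_0$, as in [17].

We call $e_n$ the *heading* and put $m=Me_n$. The second part is a ring of points around $m$:

$$P=\{m+\rho d:\ d=e_1\cos\alpha+e_n\sin\alpha,\quad \alpha=0,2\delta,\dots,2(J-1)\delta\}.$$

The directions $d$ form a regular polygon that is symmetric about the origin. Since $J/2$ is odd, each of these angles satisfies

$$|\cos\alpha|\ge\sin\delta\ge\tfrac34\delta>\varphi. \tag{1}$$

For $2\le j\le n-1$, let $R_j(\psi)$ be the rotation of the $(e_1,e_j)$-plane that takes $e_1$ to $e_1\cos\psi+e_j\sin\psi$. Given $p\in P$ with angle $\alpha$, define $\psi\in(0,\pi/2)$ by $\sin\psi=\varphi/|\cos\alpha|$. The *trial set* $Y(p)$ consists of the points

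$$\sigma q\quad(q\in P),\qquad \sigma R_j(\pm\tfrac\pi2)(m+\rho e_1),\qquad \sigma R_j(\pm\psi)\,p\qquad(2\le j\le n-1).$$

Each trial point is thus written as $\sigma Rq$, where $q\in P$ and $R$ is orthogonal with $Re_n=e_n$.

**The contraction matrix.** Given a ring direction $d$, write

$$e_n=sd+cd^\perp,\qquad s=\sin\alpha,\quad c=|\cos\alpha|,$$

where $d^\perp$ is a unit vector in the $(e_1,e_n)$-plane orthogonal to $d$. Set

$$s'=\max\{s,4\eta\},\qquad c'=\sqrt{1-s'^2},\qquad \beta=s'/4\in[\eta,\tfrac14].$$

Let $Q$ be the rotation of that plane taking $e_n$ to $-s'd+c'd^\perp$, and define

$$A_d=(I+\beta dd^T)^{-1}Q.$$

This matrix flattens the simplex along $d$ and points the heading away from $d$. It satisfies $\|A_d\|\le1$ and $\det A_d=1/(1+\beta)$.

> **THE TURNING SEARCH ALGORITHM**
>
> Given a nondegenerate simplex $(v,B)$, repeat the following. Break ties between maximizers by any fixed order.
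>
> 1. Evaluate $f(v+Bz)$ for $z\in V\cup P$. Let $u$ be the largest value on $V$. Let $t$ be the largest value on $P$, attained at $p=m+\rho d$.
> 2. Evaluate $f(v+Bz)$ for $z\in Y(p)$. Let $t'$ be the largest value, attained at $\sigma Rq$.
> 3. If $\max\{t,t'\}\le u$, take the *expansion step*: $(v,B)\leftarrow(v+\sigma Bm,\ 2\sqrt n\,B)$.
> 4. Otherwise, if $t'\ge t$, take the *turning step*: $(v,B)\leftarrow(v,\ \sigma BR)$.
> 5. Otherwise, take the *contraction step*: $(v,B)\leftarrow(v,\ BA_d/(2\sqrt n))$.

This is a fixed-pattern method with $O(n^2)$ pattern points and $O(n^2)$ moves. An iteration evaluates only $O(n)$ of the points, in two batches, and each batch can be evaluated in parallel.

## 4. Key lemmas.

We first establish two facts. The algorithm is a descent method for the largest value of $f$ on an ellipsoid around the simplex, and it contracts only along an approximate normal to a level set.

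Let $(v^k,B_k)$ be the simplex at the start of iteration $k$, and let $u_k,t_k,t'_k$ be the values found in that iteration. Define

$$f_k(z)=f(v^k+B_kz),\qquad E_k=v^k+B_kU,\qquad F_k=\sup_{E_k}f,\qquad L_k=\{x:f(x)\le F_k\}.$$

The ellipsoid $E_k$ contains the simplex. With §7 in mind, we prove all our estimates under the following hypothesis.

**(H)** *The function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, $F_0<\infty$, and $L_0$ is bounded.*

Two infinite values count as a tie. Under (H), $f$ attains its minimum $f_*$ at some point $x_*$, and we put $\gamma_k=F_k-f_*$. Since $n^{-1/2}U\subset\operatorname{conv}V\subset U$, convexity gives

$$f_k(z)\le u_k\le F_k\qquad\text{whenever }\|z\|\le n^{-1/2}. \tag{2}$$

We measure level sets with the gauge

$$\Phi(z)=\|z\|-\tfrac12z_n.$$

It is positively homogeneous and subadditive, and $\frac12\|z\|\le\Phi(z)\le\frac32\|z\|$. Let

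$$K_k=\{z:f_k(z)\le F_k\},\qquad D_k=\sup_{K_k}\Phi.$$

Thus $K_k$ is $L_k$ in local coordinates, and

$$U\subset K_k\subset2D_kU,\qquad D_k\ge\Phi(-e_n)>1. \tag{3}$$

**LEMMA 4.1.** *Assume (H). Then $F_{k+1}\le F_k$ for every $k$, so every $D_k$ is finite. If iteration $k$ is an expansion or a contraction, then*

$$\gamma_{k+1}\le\Big(1+\frac1{8D_k}\Big)^{-1}\gamma_k. \tag{4}$$

*If it is a contraction, then also $F_{k+1}\le u_k<t_k$.*

*Proof.* Let $E'$ denote $E_{k+1}$ in the local coordinates of iteration $k$. After a turning step, $E'=\sigma U\subset K_k$. We claim that after either of the other steps

$$E'+\tfrac12U\subset K_k. \tag{5}$$

*Case 1: expansion.* Here $t'_k\le u_k\le F_k$, so $K_k$ contains the convex hull of $Y(p)$. The polygon of ring directions contains $\pm\frac12e_1$ and $\pm\frac12e_n$, and $Y(p)$ includes $\sigma(m\pm\rho e_j)$ for $2\le j\le n-1$. Hence $K_k$ contains $\sigma m\pm\frac12\sigma\rho e_j$ for every $j$. It therefore contains the ball about $\sigma m$ of radius

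$$\frac{\sigma\rho}{2\sqrt n}=3\sigma\sqrt n\ge2\sqrt n+\tfrac12.$$

Since $E'=\sigma m+2\sqrt n\,U$, this proves (5).

*Case 2: contraction.* Here $E'\subset(2\sqrt n)^{-1}U$, so $E'+\frac12U\subset U\subset K_k$. By (2), $F_{k+1}\le u_k$. Both tests in the algorithm have failed, so $t_k=\max\{t_k,t'_k\}>u_k$.

In all cases $E'\subset K_k$, which gives $F_{k+1}\le F_k$.

To derive (4), let $z_*\in K_k$ be the local coordinates of $x_*$. Take $z\in E'$ with $z\ne z_*$, and put $r=\|z-z_*\|$. By (3), $r\le4D_k$. By (5), the point $y=z+(z-z_*)/(2r)$ lies in $K_k$. Convexity on the segment from $z_*$ to $y$ gives

$$f_k(z)-f_*\le\frac r{r+1/2}\,\gamma_k\le\Big(1+\frac1{8D_k}\Big)^{-1}\gamma_k.$$

Taking the supremum over $z$ completes the proof. □

**LEMMA 4.2.** *Assume (H), and let iteration $k$ be a contraction with $p=m+\rho d$. Then $s=d^Te_n\ge-2\eta$, and*

$$d^Tz\le\eta\|z\|+2M\qquad\text{whenever }f_k(z)<t_k. \tag{6}$$

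*Proof.* The convex set $C=\{z:f_k(z)<t_k\}$ contains $Y(p)$, because $t'_k<t_k$. It contains $0$, because $f_k(0)\le u_k<t_k$. It does not contain $p$. Hence there is a unit vector $g$ with

$$g^Tz\le g^Tp\qquad\forall\,z\in C. \tag{7}$$

We will show that $\|g-d\|\le\eta$.

Every trial point has the form $\sigma(m+\rho d')$ with $\|d'\|=1$. For such a point, (7) gives $\sigma\rho\,g^T(d'-d)\le(1-\sigma)g^Tp$. Since $g^Tp\le M+\rho$,

$$g^T(d'-d)\le(\sigma^{-1}-1)(100n+1)\le\varphi^2. \tag{8}$$

First apply (8) to the two neighboring ring directions, $d'=d\cos2\delta\pm d^\perp\sin2\delta$. Since $g^Td\le1$, we obtain

$$|g^Td^\perp|\le\frac{\varphi^2}{\sin2\delta}+\tan\delta\le2\delta.$$

Expanding $e_1$ in the basis $d,d^\perp$ and using (1), we find

$$|g_1|\le|\cos\alpha|+2\delta\le4|\cos\alpha|.$$

Next let $2\le j\le n-1$ and apply (8) to $d'=R_j(\pm\psi)d$, for which

$$d'-d=\cos\alpha\,\big[(\cos\psi-1)e_1\pm\sin\psi\,e_j\big].$$

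Because $|\cos\alpha|\sin\psi=\varphi$ and $1-\cos\psi\le\sin^2\psi$, the two signs together give

$$\varphi|g_j|\le\varphi^2+|\cos\alpha|\,\sin^2\psi\,|g_1|\le5\varphi^2.$$

Summing the squares of the components of $g$ orthogonal to $d$,

$$1-(g^Td)^2\le4\delta^2+25(n-2)\varphi^2\le29\delta^2.$$

Thus $g^Td$ is close to $1$ or to $-1$. Taking $d'=-d$ in (8) gives $g^Td\ge-\varphi^2/2$, which excludes the second possibility. Therefore $g^Td>0$ and

$$\|g-d\|^2=2(1-g^Td)\le2\big(1-(g^Td)^2\big)\le58\delta^2<\eta^2.$$

Now (6) follows from (7) and $\|p\|\le2M$. Finally, (7) at $z=0$ gives $Mg_n+\rho\ge0$. Hence $g_n\ge-\eta$, and $s\ge g_n-\eta\ge-2\eta$. □

## 5. The convex case.

The quality of the starting simplex enters through one affine invariant,

$$\chi=\max_{x\in L_0}\|B_0^{-1}(x-v^0)\|\ge1.$$

This is the factor by which $E_0$ must be enlarged to cover $L_0$.

**THEOREM 5.1.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, and let $f:\mathbb R^n\to\mathbb R$ be convex with bounded level sets. From any nondegenerate initial simplex, the turning search algorithm satisfies*

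$$F_k-f_*\le(3\chi)^{1/n^2}\exp\Big(-\frac k{C_0\,n^8\log^2n}\Big)(F_0-f_*)\qquad\forall\,k\ge0. \tag{9}$$

*The same bound holds for $f(x)-f_*$ at every point $x$ of the $k$th simplex.*

**COROLLARY 5.2.** *If $n\ge2$ and $f:\mathbb R^n\to\mathbb R$ is strongly convex, then from any nondegenerate simplex all vertices converge R-linearly to the minimizer, with a rate bound that depends only on $n$.*

The corollary follows because $f(x)-f_*$ dominates a positive multiple of $\|x-x_*\|^2$. It applies to the Dennis–Woods function of [17, §7], which can be written as $\frac12\|x\|^2+32|x_2|+512$.

By (9), the error is reduced by a factor $\epsilon\in(0,1)$ within

$$O\big(n^6\log^2n\,[\,\log3\chi+n^2\log(1/\epsilon)\,]\big)$$

iterations. For example, if $f$ is a quadratic with condition number $\kappa$ and $B_0=I$, then $\chi\le2\sqrt\kappa\,(1+\|v^0-x_*\|)$. Poor conditioning and a distant start therefore add only a logarithmic term, which does not grow with the accuracy requested.

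The plan of the proof is as follows. Turning steps occur only in runs of bounded length. Each contraction reduces the volume of a certain body containing $L_k$, except for a loss that is paid for by a decrease in $\gamma_k$. Each expansion, together with the turns before it, halves $D_k$, with a similar exception. Since neither quantity can become too small, $\gamma_k$ must decrease. We prove the separate estimates here and combine them in §6.

### 5.1. Controlling the turning steps.

During a run of turning steps the ring is drawn toward the base vertex, while its worst value never decreases. This cannot continue for long.

**PROPOSITION 5.3.** *Assume (H), and suppose that iterations $k,\dots,k+\ell-1$ are turning steps, where $\ell\ge0$. Then*

$$\sigma^{-\ell}<2\sqrt n\,M.$$

*If iteration $k+\ell$ is an expansion, then $\sigma^{-\ell}<\sqrt n$.*

*Proof.* Both statements are clear for $\ell=0$, so let $\ell\ge1$. At a turning step $i$, the selected trial point $\sigma Rq$ becomes the ring point $q$ of the next simplex. Hence $t_{i+1}\ge t'_i\ge t_i$. At iteration $k$ the expansion test failed, so $t'_k=\max\{t_k,t'_k\}>u_k$. It follows that

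$$t_{k+\ell}>u_k.$$

In the local coordinates of iteration $k$, the ring of iteration $k+\ell$ lies in $2M\sigma^\ell U$. One of its points has a value greater than $u_k$, so (2) gives $2M\sigma^\ell>n^{-1/2}$.

If iteration $k+\ell$ is an expansion, then $u_{k+\ell}\ge t_{k+\ell}>u_k$. In the same coordinates, the value $u_{k+\ell}$ is attained at a point of norm $\sigma^\ell$. Now (2) gives $\sigma^\ell>n^{-1/2}$. □

### 5.2. Technical results.

The next proposition explains the choice of $\Phi$ and $A_d$. The map $A_d^{-1}$ increases volume by the factor $1+\beta$, yet it hardly increases the gauge of any distant point that satisfies (6).

**PROPOSITION 5.4.** *Let $d$ be a ring direction with $s\ge-2\eta$. If $d^Tz\le\eta\|z\|+2M$, then*

$$\Phi(A_d^{-1}z)\le(1+28\beta\eta)\,\Phi(z)+3M.$$

*Proof.* Put $a=d^Tz$ and $b=(d^\perp)^Tz$. Since $A_d^{-1}=Q^T(I+\beta dd^T)$ and $|a|\le\|z\|$,

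$$\|A_d^{-1}z\|=\sqrt{\|z\|^2+(2\beta+\beta^2)a^2}\le\|z\|+(\beta+\tfrac12\beta^2)|a|.$$

The last coordinates of the two vectors are

$$z_n=sa+cb,\qquad(A_d^{-1}z)_n=-s'(1+\beta)a+c'b.$$

Therefore

$$\Phi(A_d^{-1}z)-\Phi(z)\le\lambda_1|a|+\lambda_2a+\tfrac12|c-c'|\,\|z\|, \tag{10}$$

where $\lambda_1=\beta+\frac12\beta^2$ and $\lambda_2=\frac12\big(s+s'(1+\beta)\big)$.

We have $s'=4\beta$ and $-2\beta\le s\le4\beta$, so

$$\beta+2\beta^2\le\lambda_2\le4\beta+2\beta^2.$$

Thus $\lambda_2\ge\lambda_1$, and $\lambda_1+\lambda_2\le6\beta$ because $\beta\le\frac14$. It follows that

$$\lambda_1|a|+\lambda_2a\le6\beta\max\{a,0\}\le6\beta\eta\|z\|+3M.$$

If $s\ge4\eta$, then $c'=c$. Otherwise $|s|$ and $s'$ are both at most $4\eta$, so $c$ and $c'$ lie in $[1-16\eta^2,1]$. In either case $|c-c'|\le16\eta^2\le16\beta\eta$.

The right-hand side of (10) is therefore at most $14\beta\eta\|z\|+3M$. The result follows from $\|z\|\le2\Phi(z)$. □

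We now define, as long as $\gamma_k>0$,

$$W_k=\log|\det B_k|+n\log D_k,\qquad G_k=\log(\gamma_0/\gamma_k).$$

Up to an additive constant, $W_k$ is the logarithm of the volume of the body $v^k+B_k\{z:\Phi(z)\le D_k\}$, which contains $L_k$. The nondecreasing sequence $G_k$ records the progress made. We write $\Delta_k=G_{k+1}-G_k$.

**PROPOSITION 5.5.** *Assume (H) and $\gamma_{k+1}>0$. Then the following bounds hold.*

| Iteration $k$ | $D_{k+1}/D_k$ is at most | $W_{k+1}-W_k$ is at most |
|---|---|---|
| turning | $\sigma^{-1}$ | $0$ |
| expansion | $(2\sqrt n)^{-1}e^{24M\Delta_k}$ | $24nM\Delta_k$ |
| contraction | $4\sqrt n\,e^{24M\Delta_k}$ | $24nM\Delta_k-\eta/2$ |

*Proof.* Take a point of $L_{k+1}$, and let $z$ and $z'$ be its local coordinates at iterations $k$ and $k+1$. Since $L_{k+1}\subset L_k$, we have $\Phi(z)\le D_k$. For an expansion or a contraction, Bernoulli's inequality and (4) give

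$$1+\frac{3M}{D_k}\le\Big(1+\frac1{8D_k}\Big)^{24M}\le e^{24M\Delta_k}. \tag{11}$$

*Case 1: turning.* Here $z'=\sigma^{-1}R^Tz$. The matrix $R$ is orthogonal and fixes $e_n$, so it preserves $\Phi$. Hence $D_{k+1}\le D_k/\sigma$, while $|\det B_{k+1}|=\sigma^n|\det B_k|$.

*Case 2: expansion.* Here $z'=(z-\sigma m)/(2\sqrt n)$, and $\Phi(-\sigma m)\le3M$. By subadditivity and (11),

$$D_{k+1}\le\frac{D_k+3M}{2\sqrt n}\le\frac{e^{24M\Delta_k}}{2\sqrt n}D_k.$$

The determinant is multiplied by $(2\sqrt n)^n$, which gives the bound on $W_{k+1}$.

*Case 3: contraction.* Here $z'=2\sqrt n\,A_d^{-1}z$. Lemma 4.1 gives $f_k(z)\le F_{k+1}<t_k$, so Lemma 4.2 supplies the hypotheses of Proposition 5.4. Using (11),

$$D_{k+1}\le2\sqrt n\,\big[(1+28\beta\eta)D_k+3M\big]\le2\sqrt n\,(1+28\beta\eta)\,e^{24M\Delta_k}D_k.$$

Since $28\beta\eta<1$, this proves the first bound. The determinant is multiplied by $(2\sqrt n)^{-n}(1+\beta)^{-1}$, so

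$$W_{k+1}-W_k\le-\log(1+\beta)+28n\beta\eta+24nM\Delta_k.$$

Finally, $\log(1+\beta)\ge\beta/(1+\beta)\ge0.8\beta$, while $28n\beta\eta=0.28\beta$ and $\beta\ge\eta$. □

## 6. Proof of convergence.

We can now prove Theorem 5.1 by counting the steps of each kind. Its assumptions imply (H), and (H) is all that we use.

*Proof.* Fix $k$. If $\gamma_k=0$, then (9) holds, so assume $\gamma_k>0$. Let $N_c$ and $N_e$ be the numbers of contractions and expansions among iterations $0,\dots,k-1$. All implied constants below are absolute.

*Contractions.* By convexity and (3),

$$x_*+\frac{\gamma_k}{\gamma_0}(E_0-x_*)\ \subset\ L_k\ \subset\ v^k+2D_kB_kU.$$

Comparing volumes gives

$$W_k\ge W_0-n\log(2D_0)-nG_k.$$

Summing the last column in Proposition 5.5 gives

$$W_k\le W_0-\tfrac12\eta N_c+24nMG_k.$$

Since $2D_0\le3\chi$, these inequalities imply

$$N_c\le200n^2\big(\log3\chi+25MG_k\big). \tag{12}$$

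*Expansions.* Divide the iterations into phases. A complete phase is a run of turning steps, possibly empty, followed by one expansion or contraction. The first $k$ iterations consist of $N_c+N_e$ complete phases and a final, possibly empty, run of turning steps.

Consider a complete phase whose last iteration is $i$. If it ends in an expansion, Propositions 5.3 and 5.5 show that it multiplies $D$ by at most

$$\sqrt n\cdot(2\sqrt n)^{-1}e^{24M\Delta_i}=\tfrac12e^{24M\Delta_i}.$$

If it ends in a contraction, it multiplies $D$ by at most

$$2\sqrt n\,M\cdot4\sqrt n\,e^{24M\Delta_i}=8nM\,e^{24M\Delta_i}.$$

By (3), $D$ is still greater than $1$ after the last complete phase. Hence

$$N_e\log2\le\log D_0+N_c\log(8nM)+24MG_k. \tag{13}$$

*Turning steps.* By Proposition 5.3, each phase, and also the final run, has length at most

$$\Lambda=1+\frac{\log(2\sqrt n\,M)}{\log(1/\sigma)}.$$

Since $\sigma^{-1}-1=\pi^2/(101n^2J^2)$, we have $\Lambda=O(n^4\log n)$.

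*Conclusion.* With $M=600n^2$, inequalities (12) and (13) give

$$N_c+N_e+1=O\big(n^2\log n\,[\,\log3\chi+n^2G_k\,]\big).$$

Therefore, for an absolute constant $C_0$,

$$k\le\Lambda(N_c+N_e+1)\le C_0\,n^6\log^2n\,\big[\log3\chi+n^2G_k\big].$$

Solving for $G_k=\log(\gamma_0/\gamma_k)$ yields (9). □

## 7. The constrained case.

A boundary can stop a search with fixed directions in the same way as a crease. Because the analysis allowed infinite values, the turning search algorithm handles convex constraints without any change. It needs no description of the feasible set and no measure of constraint violation.

**THEOREM 7.1.** *Let $n\ge2$, let $\Omega\subset\mathbb R^n$ be closed and convex, and let $h:\Omega\to\mathbb R$ be continuous and convex with bounded level sets. Put $f=h$ on $\Omega$ and $f=+\infty$ elsewhere. If $E_0\subset\Omega$, then every simplex generated by the algorithm lies in $\Omega$, and (9) holds with $f_*=\min_\Omega h$.*

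*Proof.* The function $f$ satisfies (H), so the proof in §6 applies. Lemma 4.1 gives $F_k\le F_0<\infty$, and hence $E_k\subset\Omega$. □

Ring points and trial points may be infeasible, in which case $h$ is not evaluated there. The condition on $E_0$ holds, for instance, when the $2n$ points $v^0\pm\sqrt n\,B_0e_j$ are feasible.

## 8. The need to rank unsuccessful points.

When the multidirectional search algorithm finds no improvement, it shrinks the simplex without regard to the order of the rejected values. The turning and contraction steps depend on that order. The following result shows that some such dependence is necessary, however large the pattern is.

**THEOREM 8.1.** *Let $n\ge3$. Suppose that a fixed-pattern method makes the same move $(v,B)\mapsto(v,BA)$ whenever no pattern point has a value less than $f(v)$. Then for every initial simplex there is a strongly convex $f:\mathbb R^n\to\mathbb R$ such that $v^0$ is not a minimizer and the method never finds a value less than $f(v^0)$.*

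*Proof.* We may take $v^0=0$ and $B_0=I$. Fix a nonzero pattern point $p$. By the Jordan decomposition, there are $\lambda>0$ and an integer $r\ge0$ such that

$$\frac{A^kp}{k^r\lambda^k}-\sum_{\omega\in S}\omega^ka_\omega\longrightarrow0.$$

Here $S$ is a nonempty finite set of complex numbers of modulus one, closed under conjugation. Each $a_\omega$ is an eigenvector of $A$ for the eigenvalue $\lambda\omega$, and $a_{\bar\omega}=\overline{a_\omega}$. The sums all lie in the compact set

$$T=\Big\{\sum_{\omega\in S}\zeta_\omega a_\omega:\ |\zeta_\omega|=1,\ \zeta_{\bar\omega}=\overline{\zeta_\omega}\Big\}.$$

The $a_\omega$ are linearly independent, so $0\notin T$. Moreover, $T$ is a finite union of smooth tori of dimension at most $n/2<n-1$. Its radial projection therefore has measure zero in the unit sphere, and this projection contains every limit point of the directions $A^kp/\|A^kp\|$.

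Taking the union over the finitely many nonzero pattern points, we see that the closure of the set of all these directions has measure zero. Choose a unit vector $a$ outside this closure. There is then an $\epsilon\in(0,1)$ such that $a^Tx\le(1-\epsilon)\|x\|$ for every point $x=A^kp$. Define

$$f(x)=(1-\epsilon)\|x\|-a^Tx+\|x\|^2.$$

This function is strongly convex, and $f(A^kp)>0=f(0)$ for all $k$ and all nonzero pattern points $p$. By induction, the $k$th simplex is $(0,A^k)$, and no improvement is ever found. However, $f(\epsilon a/2)=-\epsilon^2/4<0$. □

The theorem covers the multidirectional search algorithm and the $2^n$-point factorial design. It also covers every variant in which uniform shrinking is replaced by a fixed rotation, shear, or other invertible linear map. The argument needs $n\ge3$ because the powers of one plane rotation can produce a dense set of directions.

## 9. Conclusions.

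The failure of the multidirectional search algorithm on the Dennis–Woods function is not an unavoidable consequence of using a finite pattern, of using only comparisons, or of remembering only a simplex. A deterministic method with all three restrictions, and with $O(n)$ evaluations per iteration, converges linearly on every finite convex function with bounded level sets. For $n\ge3$, enlarging the pattern while keeping a single response to failure cannot achieve this.

The analysis also shows that convergence on convex functions does not require a bound on the flatness of the simplex. Our simplices may become arbitrarily flat. What matters is that each flattening is made along a certified approximate normal, and that the heading is adjusted to compensate for it. The volume $W_k$ then takes over the role played by the grid in [17].

Two questions remain open. The first concerns efficiency: the constants are large, and the $O(n^9\log^2n)$ evaluations per digit are far from the nearly quadratic cost attainable by methods with unrestricted memory [8], [15]. The second concerns nonconvex functions, for which we have proved nothing. We do not know whether one fixed-pattern method can combine Theorem 5.1 with the guarantee of [17] for general continuously differentiable functions.

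## REFERENCES

[1] C. Audet and J. E. Dennis, Jr., *Mesh adaptive direct search algorithms for constrained optimization*, SIAM J. Optim., 17 (2006), pp. 188–217.

[2] G. E. P. Box, *Evolutionary operation: A method for increasing industrial productivity*, Appl. Statist., 6 (1957), pp. 81–101.

[3] L. Cao, W. Hu, and J. Wang, *Complexity analysis of the regular simplicial search method with reflection and shrinking steps for derivative-free optimization*, arXiv:2508.16561, 2025.

[4] J. E. Dennis, Jr. and D. J. Woods, *Optimization on microcomputers: The Nelder–Mead simplex algorithm*, in New Computing Environments: Microcomputers in Large-Scale Computing, A. Wouk, ed., SIAM, Philadelphia, 1987, pp. 116–122.

[5] J. Dunagan and S. Vempala, *A simple polynomial-time rescaling algorithm for solving linear programs*, Math. Program., 114 (2008), pp. 101–114.

[6] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

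[7] C. T. Kelley, *Detection and remediation of stagnation in the Nelder–Mead algorithm using a sufficient decrease condition*, SIAM J. Optim., 10 (1999), pp. 43–55.

[8] P. Kerger, *Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values*, arXiv:2607.13335, 2026.

[9] J. C. Lagarias, B. Poonen, and M. H. Wright, *Convergence of the restricted Nelder–Mead algorithm in two dimensions*, SIAM J. Optim., 22 (2012), pp. 501–532.

[10] J. C. Lagarias, J. A. Reeds, M. H. Wright, and P. E. Wright, *Convergence properties of the Nelder–Mead simplex method in low dimensions*, SIAM J. Optim., 9 (1998), pp. 112–147.

[11] K. I. M. McKinnon, *Convergence of the Nelder–Mead simplex method to a nonstationary point*, SIAM J. Optim., 9 (1998), pp. 148–158.

[12] J. A. Nelder and R. Mead, *A simplex method for function minimization*, Comput. J., 7 (1965), pp. 308–313.

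[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] C. J. Price, I. D. Coope, and D. Byatt, *A convergent variant of the Nelder–Mead algorithm*, J. Optim. Theory Appl., 113 (2002), pp. 5–19.

[15] V. Yu. Protasov, *Algorithms for approximate calculation of the minimum of a convex function from its values*, Math. Notes, 59 (1996), pp. 69–74.

[16] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin, 1985.

[17] V. Torczon, *On the convergence of the multidirectional search algorithm*, SIAM J. Optim., 1 (1991), pp. 123–145.

[18] V. Torczon, *On the convergence of pattern search algorithms*, SIAM J. Optim., 7 (1997), pp. 1–25.

[19] P. Tseng, *Fortified-descent simplicial search method: A general approach*, SIAM J. Optim., 10 (1999), pp. 269–288.
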